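\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cx}{\operatorname{cx}}

\begin{document}

\title[Learning Priors from Indirect Data]{Learning Priors from Indirect Data at the Deconvolution Rate for Inverse Scattering and the Calder\'on Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35R30, 62G05, 62C20, 41A10}
\keywords{prior learning, indirect data, minimax rate, inverse obstacle scattering, Calder\'on problem, functional continuous normalizing flow}

\begin{abstract}
The prior of a Bayesian inverse problem must often be learned from indirect data: each of $n$ historical specimens is observed through the forward map, at a fixed noise level. Removing Gaussian noise from a distribution costs one logarithm, and inverting a severely ill-posed forward map costs another. Combining the two estimates gives only a power of $1/\log\log n$. We prove that these losses do not compound in two basic nonlinear problems, planar sound-soft obstacle scattering at one frequency and the three-dimensional Calder\'on problem. Over all priors on a bounded and sufficiently smooth class, the minimax Wasserstein error lies between $c/\log n$ and $C\log\log n/\log n$. The upper bound is the optimal rate for deconvolving one bounded real random variable, and it is attained by functional continuous normalizing flows that minimize a moment loss. The main step shows that both inverse maps can be approximated globally by polynomials in the data, with an error that decays algebraically in the degree.
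\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the Bayesian treatment of inverse problems for partial differential equations, the prior supplies whatever the measurements leave undetermined \cite{Stuart}. The more ill-posed the problem is, the more the posterior relies on it. This has led to methods that learn the prior from earlier instances of the same problem.

The unknown functions of those instances are rarely available, so the prior has to be fitted to their noisy measurements. Akyildiz et al.\ \cite{AGSV} do this with a sliced Wasserstein loss, and Jia et al.\ \cite{JMXY} prove PAC-Bayesian generalization bounds for a related scheme. Zhao, Jia and Zhou \cite{ZJZ} introduce functional continuous normalizing flows (f-CNFs) and train an entire flow on indirect data, which makes the problem nonparametric. They observe in \cite[Section 3.4]{ZJZ} that this is much harder than training on direct samples, and they name the noise and the loss of information in the forward map among the causes. Their nonlinear example, obstacle scattering, is trained on direct samples only. We ask how much harder the indirect problem is.

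The standard estimates suggest a discouraging answer. Gaussian deconvolution recovers the law of the noiseless measurement with an error that is only logarithmic in the sample size $n$ \cite{DM,WY}. For a bounded real variable, the optimal Wasserstein rate is $\log\log n/\log n$ \cite{WY}. One then passes to the law of the parameter by a stability estimate for the inverse map, as in \cite{LOWY}. For obstacle scattering and the Calder\'on problem, stability is at best logarithmic \cite{Ales,Isakov,Mand,DR}. The outcome is a power of $1/\log\log n$, that is, a doubly exponential sample size. Remark \ref{rem:stack} shows that logarithmic stability alone cannot give more.

For these two problems, Sun and Lin \cite{SL} and C\^arstea \cite{Car} have shown that the law of the noiseless data determines the law of the unknown. Abraham and Nickl \cite{AN} obtain logarithmic rates for a single conductivity as the noise vanishes. We know of no result that improves on the doubly logarithmic bound for a general prior at a fixed noise level.

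We show that the second logarithm is absent. The contributions are the following.
\begin{enumerate}
\item For sound-soft obstacle scattering and for the three-dimensional Calder\'on problem, over sufficiently smooth classes, the minimax error $\mathcal R_n$ for learning the prior satisfies
\begin{equation}\label{eq:main}
\frac{c}{\log n}\le \mathcal R_n\le C\,\frac{\log\log n}{\log n}.
\end{equation}
There is no smallness assumption, and nothing is assumed about the prior except its support. Infinite dimension, nonlinearity and exponential instability together cost no more, in rate, than deconvolving one real number.
\item We prove that both inverse maps are approximated, uniformly on the whole class, by polynomials in the data at an algebraic rate in the degree. The inverse Born series \cite{MS} also gives polynomial approximations, but under a smallness condition.
\item We prove that f-CNF priors attain the upper bound in \eqref{eq:main} under a moment loss. Under the Wasserstein loss of \cite{ZJZ}, without entropic regularization, they attain $(\log n)^{-3/4}\log\log n$.
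\end{enumerate}
Passing from polynomial approximation to estimation, and proving lower bounds by matching moments, are established techniques in finite dimensions \cite{CL,KV,WY}. The new work lies in the second item and in an approximation lemma that loses nothing in infinite dimensions.

Section \ref{sec:poly} gives the general criterion, Section \ref{sec:train} treats the training of f-CNFs, and Section \ref{sec:pde} states the results for the two inverse problems. Section \ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Polynomial Inversion of the Forward Map}\label{sec:poly}

\subsection{Basic Setting}
Let $\T=\R/2\pi\mathbb Z$, and let $K$ be a closed, bounded, convex set of real functions in $H^{5d}(\T^d)$. With the supremum norm, $K$ is compact. We write $\mathcal P(K)$ for the Borel probability measures on $K$, and $W_1$ for the Wasserstein distance of this norm. The forward map $F:K\to\ell^2$ is continuous, and we denote the coordinates of $\ell^2$ by $y_1,y_2,\dots$. The indirect dataset is
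\begin{equation}\label{eq:model}
\bm d_i=F(u_i)+\sigma\bm\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here the $u_i$ have the unknown law $\mu^\dagger\in\mathcal P(K)$, the $\bm\epsilon_i$ are standard Gaussian sequences, and all are independent. The noise level $\sigma>0$ is known and fixed. The minimax error is
\[
\mathcal R_n=\inf_{\widehat\mu}\ \sup_{\mu^\dagger\in\mathcal P(K)}\E\,W_1(\widehat\mu,\mu^\dagger),
\]
where $\widehat\mu$ ranges over all estimators based on \eqref{eq:model}. Throughout, $n$ is large, and $c,C$ are positive constants that may depend on $K$, $F$ and $\sigma$.

\subsection{Polynomial Invertibility}
For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

\begin{definition}\label{def:inv}
The \emph{complexity} $\cx p$ is the least real $m\ge1$ such that $p$ involves only the variables $y_l$ with $l\le m$, has degree at most $m$, and satisfies $|p|_1\le e^m$. We call $F$ \emph{polynomially invertible} if there is a constant $C$ such that, for every $x\in\T^d$ and $m\ge1$, some real polynomial $p$ satisfies
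\begin{equation}\label{eq:inv}
\cx p\le m,\qquad \sup_{u\in K}|p(F(u))-u(x)|\le Cm^{-5}.
\end{equation}
\end{definition}

The coefficients are allowed to be exponentially large, so the definition is compatible with exponential instability. What it restricts is the degree. Since $|\cdot|_1$ is submultiplicative and $F(K)$ is bounded,
\begin{equation}\label{eq:calc}
\begin{gathered}
\cx(p_1p_2)\le\cx p_1+\cx p_2,\qquad \cx(p_1+p_2)\le\max_i\cx p_i+1,\\
\sup_{u\in K}|p(F(u))|\le e^{C\cx p}.
\end{gathered}
\end{equation}

The next lemma says that Lipschitz functionals of $u$ are approximated at the rate of Jackson's theorem on an interval.

\begin{lemma}\label{lem:jackson}
Let $F$ be polynomially invertible, and let $\varphi$ be $1$-Lipschitz on $C(\T^d)$ with $\varphi(0)=0$. For every integer $m\ge1$ there is a polynomial $p$ in the variables $y_l$, $l\le m^{1/3}$, such that
\[
\deg p\le2m,\qquad |p|_1\le e^{Cm},\qquad \sup_{u\in K}|\varphi(u)-p(F(u))|\le C/m .
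\]
The constant $C$ does not depend on $\varphi$ or $m$.
\end{lemma}

An \emph{analytic arc} is a continuous curve $(u_t)_{-1\le t\le1}$ in $K$ such that $\|u_t-u_{t'}\|_\infty\ge c|t-t'|$ and $t\mapsto F(u_t)$ extends to a bounded holomorphic map from $\{|t|<2\}$ to $\ell^2(\mathbb C)$.

\begin{theorem}\label{thm:general}
If $F$ is polynomially invertible, then $\mathcal R_n\le C\log\log n/\log n$. If $K$ contains an analytic arc, then $\mathcal R_n\ge c/\log n$.
\end{theorem}

Both results are proved in Appendix \ref{app:stat}.

\begin{remark}\label{rem:stack}
Logarithmic stability cannot replace polynomial invertibility, whatever its exponent $r$. Let $K$ consist of the constants $t\in[0,1]$, and let $F$ have the single coordinate $y=\exp(1-t^{-1/r})$. Its inverse has modulus of continuity $C(\log(e/\varepsilon))^{-r}$. By the extremal property of Chebyshev polynomials, $|p(0)|\le C\sup_{[L^{-2},1]}|p|$ when $\deg p\le L$ and $L\ge2$. Hence $\delta_0$ shares its moments up to order $L$ with a signed measure $\lambda_+-\lambda_-$ on $[L^{-2},1]$ of total variation at most $C$. Normalize $\delta_0+\lambda_-$ and $\lambda_+$ to obtain two laws of $y$. The corresponding laws of $t$ are at distance at least $c(\log L)^{-r}$. The argument of Appendix \ref{app:lower}, with $L\asymp\log n$, gives $\mathcal R_n\ge c(\log\log n)^{-r}$.
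\end{remark}

\begin{remark}\label{rem:direct}
If $K$ is bounded in $H^s(\T^d)$, it has a $\delta$-net of size $N_\delta\le\exp(C\delta^{-d/s})$ \cite{BS}. The empirical measure of \emph{direct} samples then has expected error at most $C\delta+C(N_\delta/n)^{1/2}$, which gives the rate $(\log n)^{-s/d}$. Thus smoothness improves the direct rate without limit, whereas the indirect rate saturates at exponent one.
\end{remark}

\section{Training Flow Priors with an Indirect Dataset}\label{sec:train}

Let $\mu_0=\mathcal N(0,\mathcal C_0)$ be a nondegenerate Gaussian measure on $L^2(\T^d)$. Let $P_N:L^2\to\R^N$ give the coordinates along the first $N$ eigenfunctions of $\mathcal C_0$. For $b\in C_c^\infty(\R^N\times[0,1];\R^N)$, let $f_b$ be the time-one map of
\[
\frac{dv(t)}{dt}=P_N^*\,b(P_Nv(t),t).
\]
These vector fields satisfy the hypotheses of \cite[Theorem 2.8]{ZJZ}, so $(f_b)_\#\mu_0$ is an f-CNF measure. As a link function we use the $L^2$ nearest-point projection $\Pi$ onto $K$. The model class $\mathcal M$ consists of the priors $(\Pi\circ f_b)_\#\mu_0$, for all $N$ and $b$.

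Let $\nu_\mu$ be the law of one datum under the prior $\mu$, and let $\nu_n$ be the empirical law of the dataset. We consider two losses. The first is
\[
\mathcal J_1(\mu)=\max_\alpha\Big|\int y^\alpha\,d(\nu_n-\nu_\mu)\Big|,\qquad m_n=\Big\lfloor\frac{\log n}{8\log\log n}\Big\rfloor,
\]
where $y^\alpha$ runs over the monomials of degree at most $2m_n$ in the variables $y_l$, $l\le m_n^{1/3}$. The second, $\mathcal J_2(\mu)$, is the Euclidean quadratic Wasserstein distance between the marginals of $\nu_n$ and $\nu_\mu$ on the first $\lceil(\log n)^{1/4}\rceil$ coordinates.

\begin{theorem}\label{thm:train}
Let $F$ be polynomially invertible. For $j=1,2$, let $\widehat\mu_j$ be any estimator with values in $\mathcal M$ such that $\mathcal J_j(\widehat\mu_j)\le\inf_{\mathcal M}\mathcal J_j+n^{-1/2}$. Then, uniformly in $\mu^\dagger\in\mathcal P(K)$,
\[
\E\,W_1(\widehat\mu_1,\mu^\dagger)\le C\,\frac{\log\log n}{\log n},\qquad
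\E\,W_1(\widehat\mu_2,\mu^\dagger)\le C\,\frac{\log\log n}{(\log n)^{3/4}}.
\]
\end{theorem}

The proof is in Appendix \ref{app:train}. The same bounds hold for the posteriors in any new experiment whose likelihood is positive and Lipschitz on $K$. Indeed, multiplication by the likelihood preserves Lipschitz functions, and the normalizing constants are bounded below.

Only $O((\log n)^{1/3})$ numbers per specimen are used. In the examples below no fixed finite set of coordinates would suffice, since by the Borsuk--Ulam theorem it cannot separate the points of $K$.

\section{Two Severely Ill-Posed Inverse Problems}\label{sec:pde}

\subsection{Inverse Scattering Problem}
Fix a wavenumber $k>0$, constants $M>1$ and $M'>0$, and an integer $s\ge5$. Let
\[
K=\{u\in H^s(\T):\ M^{-1}\le u\le M,\ |u'|\le M,\ \|u-1\|_{H^s}\le M'\}.
\]
The function $u$ describes the obstacle $D_u=\{\rho e^{i\theta}:0\le\rho<u(\theta)\}$. The supremum distance between two such functions bounds the Hausdorff distance between the obstacles. For a unit vector $\omega$, the total field $w=e^{ikx\cdot\omega}+w^{\rm sc}$ solves
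\[
\Delta w+k^2w=0\ \text{ in }\R^2\setminus\overline{D_u},\qquad w=0\ \text{ on }\partial D_u,
\]
and $w^{\rm sc}$ satisfies the Sommerfeld radiation condition. We use $J$ equally spaced directions $\omega_1,\dots,\omega_J$, with total fields $w_1,\dots,w_J$. The vector $F(u)$ lists the real and imaginary parts of the Fourier coefficients of the $J$ far-field patterns, in order of increasing absolute frequency.

\begin{theorem}\label{thm:scatter}
There is $s_0=s_0(k,M)$ such that, for $s\ge s_0$ and $J\ge J_0(k,K)$, the map $F$ is polynomially invertible and \eqref{eq:main} holds.
\end{theorem}

The proof, in Appendix \ref{app:scatter}, refines a polynomial estimate of $u(\theta)$ repeatedly. Once $u(\theta)$ is known to precision $h$, the field at distance $h$ from the obstacle is nearly an affine function of the data, and extrapolating to its zero gives precision $h^{s-2}$. This local formula may be exponentially large on other obstacles. We suppress it there with a polynomial partition of unity applied to the previous estimate. The precision is squared at each step, so the product of all the degrees remains polynomial in $1/h$.

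\subsection{Calder\'on Problem}
Let $\Omega$ be the unit ball of $\R^3$, viewed also as a subset of $\T^3$, and let $D=\{|x|\le\varrho\}$ with $0<\varrho<1$. Fix $M>1$ and $M'>0$. Let $K$ be the set of real $q\in H^s$ supported in $D$ such that
\[
\|q\|_\infty\le M,\quad \|q\|_{H^s}\le M',\quad
\int_\Omega|\nabla\phi|^2+q\phi^2\ge\frac1M\int_\Omega|\nabla\phi|^2\quad(\phi\in H^1_0(\Omega)).
\]
Let $\Lambda_q$ be the Dirichlet-to-Neumann map of $-\Delta+q$, and let $(Y_i)$ be real orthonormal spherical harmonics ordered by degree. The vector $F(q)$ lists the numbers $\langle(\Lambda_q-\Lambda_0)Y_i,Y_j\rangle$ in order of increasing $\max(i,j)$. Thus each specimen yields its boundary map in white noise, as in \cite{AN}.

\begin{theorem}\label{thm:calderon}
For $s\ge152$, the map $F$ is polynomially invertible and \eqref{eq:main} holds.
\end{theorem}

The proof is in Appendix \ref{app:calderon}. The boundary integral equation of Nachman and Novikov \cite{Nach,Nov88} expresses approximate Fourier coefficients of $q$ as rational functions of the data. The denominator is a determinant whose values on $K$ span an exponentially large range, so its reciprocal cannot be approximated directly at low degree. We show that doubling the complex frequency essentially squares this determinant, and we build the reciprocal by successive doublings.

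\begin{remark}
Consider conductivities $\gamma$ that equal $1$ outside $D$, are uniformly positive, and are bounded in $H^{s+2}(\Omega)$. The potentials $q=\gamma^{-1/2}\Delta\gamma^{1/2}$ have the same boundary maps and lie in such a set $K$. Moreover $\gamma^{1/2}$ solves $(-\Delta+q)w=0$ with boundary value $1$, and this solution is a Lipschitz function of $q\in K$ in the supremum norm. So the upper bound in \eqref{eq:main} also holds for priors on conductivities.
\end{remark}

\begin{remark}
The smoothness thresholds have not been optimized. Below them, for $s\ge5$ in the first problem and $s\ge15$ in the second, the proofs give \eqref{eq:inv} with a smaller positive exponent. The proof of Lemma \ref{lem:jackson} then yields error $C/m$ at complexity $Cm^C$. Matching the moments of that complexity gives $\mathcal R_n\le C(\log n)^{-\kappa}$ for some $\kappa>0$, so the second logarithm is absent there too.
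\end{remark}

\section{Conclusion}\label{sec:conc}

For two severely ill-posed nonlinear problems, learning a prior on a smooth class to accuracy $\delta$ requires $\exp(\delta^{-1+o(1)})$ noisy indirect samples, and f-CNF priors achieve this. The estimation procedure only matches moments of the data. The polynomial inverses are needed in the analysis alone.

Several questions remain. We have not closed the factor $\log\log n$ in \eqref{eq:main}. Our scattering data include the phase, whereas the experiment in \cite{ZJZ} is phaseless. Finally, Theorem \ref{thm:train} concerns near-minimizers over flows of unrestricted size, and it says nothing about the convergence of gradient descent.

\appendix

\section{Approximation and Statistical Estimates}\label{app:stat}

\subsection{Proof of Lemma \ref{lem:jackson}}
\textbf{Step 1: an expansion of $u$ in bounded polynomials.}
Write $u=\sum_{l\ge1}c_l(u)e_l$ in the real trigonometric system, ordered by frequency, with $\|e_l\|_\infty\le1$. The $H^{5d}$ bound gives $|c_l(u)|\le Cl^{-5}$ on $K$.

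Each $c_l$ is integration against a measure of total variation at most $2$. By equicontinuity of $K$, this measure can be replaced by a finitely supported one with arbitrarily small uniform error. The polynomials of complexity at most $2^j$ form a convex symmetric set. Hence \eqref{eq:inv} gives polynomials $p_{l,j}$, $j\ge0$, with
\[
\cx(p_{l,j}/2)\le2^j,\qquad \sup_K|p_{l,j}\circ F-c_l|\le C2^{-5j}.
\]
For $l>2^j$ we take $p_{l,j}=0$, and we set $p_{l,-1}=0$. For a suitable $C_1\ge1$, the polynomials
\[
z_{l,j}=C_1^{-1}2^{5j}(p_{l,j}-p_{l,j-1}),\qquad 1\le l\le2^j,
\]
are bounded by $1$ on $F(K)$. They have degree at most $2^j$, involve only the first $2^j$ variables, and satisfy $|z_{l,j}|_1\le e^{C2^j}$. By telescoping,
\[
u=\sum_{j\ge0}\sum_{l\le2^j}C_12^{-5j}z_{l,j}(F(u))\,e_l .
\]

\textbf{Step 2: approximation in each variable.}
Regard the $z_{l,j}$ as independent variables in $[-1,1]$, and put $\Phi(z)=\varphi(\sum C_12^{-5j}z_{l,j}e_l)$. Then $|\Phi|\le C$, and $\Phi$ has Lipschitz constant $C_12^{-5j}$ in $z_{l,j}$.

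For each $N\ge0$, Jackson's theorem \cite{DL} provides a linear contraction of $C[-1,1]$ into the polynomials of degree at most $N$, with error at most $C/(N+1)$ on $1$-Lipschitz functions. For $N=0$ we use evaluation at $0$. Apply this operator in $z_{l,j}$ with $N=N_j:=\lfloor m8^{-j}\rfloor$. The errors add, so the resulting polynomial $\Psi$ satisfies
\[
\|\Psi\|_\infty\le C,\qquad \|\Psi-\Phi\|_\infty\le C\sum_j2^j\,2^{-5j}\,\frac{8^j}{m}\le\frac Cm .
\]

\textbf{Step 3: the size of $p(y)=\Psi(z(y))$.}
Only levels with $2^j\le m^{1/3}$ occur, and $\deg p\le\sum_j4^jN_j\le2m$. Expand $\Psi$ in products of Chebyshev polynomials $T_N$. Since $\sum_j2^jN_j\le2m$, there are at most $2m$ variables and at most $4^m$ terms, and each coefficient is at most $C4^m$. Finally $|T_N(z)|_1\le(3\max\{1,|z|_1\})^N$, so each product has coefficient sum at most $\exp(C\sum_j4^jN_j)\le e^{Cm}$. \qed

\subsection{Proof of Theorem \ref{thm:train}}\label{app:train}
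\textbf{Step 1: $\mathcal M$ is weakly dense in $\mathcal P(K)$.}
Let $\mu\in\mathcal P(K)$, and let $\rho_0$ be the density of $(P_N)_\#\mu_0$. Let $\rho\in C_c^\infty$ be a mollification of $(P_N)_\#\mu$. For $\chi\in C_c^\infty$ with $0\le\chi<1$, put
\[
\rho_1=(1-\chi)\rho_0+\Big(\int\chi\rho_0\Big)\rho .
\]
This positive density can be made arbitrarily close to $(P_N)_\#\mu$ in the weak topology. The function $\rho_0-\rho_1$ has compact support and mean zero, so it equals $\operatorname{div}V$ for some $V\in C_c^\infty$. Moser's field $b=V/((1-t)\rho_0+t\rho_1)$ transports $\rho_0$ to $\rho_1$ \cite{Moser}.

Under both $\mu_0$ and $\mu$, the remaining coordinates tend to zero in mean square as $N\to\infty$. The projection $\Pi$ is continuous and fixes $K$, and the $L^2$ and uniform topologies agree on $K$. This proves density. Both losses are weakly continuous on $\mathcal P(K)$, so
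\begin{equation}\label{eq:near}
\mathcal J_j(\widehat\mu_j)\le\mathcal J_j(\mu^\dagger)+n^{-1/2}.
\end{equation}
Measurable near-minimizers exist, as they can be chosen from a countable dense subset of $\mathcal M$.

\textbf{Step 2: removing the noise.}
Given $p$ from Lemma \ref{lem:jackson}, put $\tilde p(y)=\E\,p(y+i\sigma\bm\epsilon)$. All positive powers of a circular complex Gaussian have mean zero, so $\E\,\tilde p(y+\sigma\bm\epsilon)=p(y)$. By H\"older's inequality,
\[
|\tilde p|_1\le|p|_1\,\E(1+\sigma|\epsilon_1|)^{2m}\le(Cm)^m,
\]
where $\epsilon_1$ is a standard normal variable. Kantorovich duality now gives, for all $\mu\in\mathcal P(K)$,
\begin{equation}\label{eq:dual}
W_1(\mu,\mu^\dagger)\le\frac Cm+\sup_\varphi\Big|\int\tilde p\,d(\nu_\mu-\nu_{\mu^\dagger})\Big| .
\end{equation}

\textbf{Step 3: the moment loss.}
Take $m=m_n$. The loss $\mathcal J_1$ involves at most $8^m$ monomials, each with standard deviation at most $(Cm)^m$. So $\E\mathcal J_1(\mu^\dagger)\le(Cm)^mn^{-1/2}$. By \eqref{eq:near} and \eqref{eq:dual},
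\[
\E\,W_1(\widehat\mu_1,\mu^\dagger)\le C/m+(Cm)^{2m}n^{-1/2}\le C/m+n^{-1/4+o(1)} .
\]

\textbf{Step 4: the Wasserstein loss.}
Let $N=\lceil(\log n)^{1/4}\rceil$. Projecting the first $N$ coordinates onto the cube $[-\log n,\log n]^N$ moves a datum by $O(1/n)$ in root mean square. Divide this cube into $L^N$ equal cells, with $L=\lfloor n^{1/(2N)}\rfloor$. The expected total discrepancy between the empirical and true cell masses is at most $(L^N/n)^{1/2}\le n^{-1/4}$. Coupling within cells as far as possible gives
\[
\E\mathcal J_2(\mu^\dagger)\le C\sqrt N\,(L^{-1}+n^{-1/8})\log n\le\exp\big(-c(\log n)^{3/4}\big).
\]

Take $m=\lfloor c_1(\log n)^{3/4}/\log\log n\rfloor$, so that $m^{1/3}\le N$. We have
\[
|\nabla\tilde p(y)|\le2m|\tilde p|_1\Big(1+\max_{l\le m^{1/3}}|y_l|\Big)^{2m}.
\]
The right side is convex in $y$, and its norm in $L^2(\nu_\mu)$ is at most $(Cm)^{2m}$ for every $\mu$. Use an optimal coupling of the marginals of $\nu_{\widehat\mu_2}$ and $\nu_{\mu^\dagger}$, together with the Cauchy--Schwarz inequality and \eqref{eq:near}. The supremum in \eqref{eq:dual} is then at most $(Cm)^{2m}(2\mathcal J_2(\mu^\dagger)+n^{-1/2})$. For small $c_1$, its expectation is $O(1/m)$. \qed

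\subsection{Proof of Theorem \ref{thm:general}}\label{app:lower}
The upper bound is contained in Theorem \ref{thm:train}. For the lower bound, let $L\ge2$ and define probability measures on $[-1,1]$ by
\[
\pi_\pm(dt)=\frac{1\pm T_L(t)}{\pi\sqrt{1-t^2}}\,dt .
\]
Their moments of order less than $L$ agree. The function $(1-t^2)T_L(t)/(L+2)$ is $1$-Lipschitz, and testing with it gives $W_1(\pi_+,\pi_-)\ge1/(2L+4)$. So the images $\mu_\pm$ of $\pi_\pm$ under $t\mapsto u_t$ satisfy $W_1(\mu_+,\mu_-)\ge c/L$.

The map $z\mapsto\exp(z\cdot\bm\epsilon-z\cdot z/2)$ is entire from $\ell^2(\mathbb C)$ to the Gaussian $L^2$ space, and its value has norm $e^{\|z\|^2/2}$. At $z=F(u_t)/\sigma$ it is the likelihood ratio of one datum against pure noise. This ratio is therefore bounded and holomorphic in $|t|<2$, and its $j$th Taylor coefficient has norm at most $C2^{-j}$. Integrating against $\pi_+-\pi_-$ gives $\|\nu_{\mu_+}-\nu_{\mu_-}\|_{\rm TV}\le C2^{-L}$.

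For $L=\lceil\log_2(2Cn)\rceil$, the laws of the two datasets are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge c/L$. \qed

\section{Polynomial Inversion in Obstacle Scattering}\label{app:scatter}

Put $r=s-2\ge3$ and $R=M+1$. In this appendix the exponents $a,b,\beta$ depend only on $k$ and $M$. Other constants may depend also on $s,M',J$. All estimates are uniform in $\theta\in\T$, and $h>0$ is sufficiently small.

\subsection{Properties of the Forward Problem}
The set $K$ is compact in $C^{r+1}(\T)$. Pull the exterior problem back to a fixed domain by a radial diffeomorphism. Its well-posedness \cite{CK} and the Schauder estimates then give the following standard facts. The fields are uniformly bounded, their $C^r$ norms on $\{|x|\le R\}\setminus D_u$ are uniformly bounded, and they depend continuously on $(u,\omega)$ in $C^1$ up to the boundary. In particular $F$ is continuous.

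By the theorem of Colton and Sleeman \cite{CS}, a sound-soft obstacle in a given disc is determined by its far-field patterns for sufficiently many distinct directions. So $F$ is injective for large $J$.

\begin{lemma}\label{lem:nondeg}
For large $J$, we have $\sum_j|\partial_\rho w_j|^2\ge c$ on $\partial D_u$ for all $u\in K$.
\end{lemma}

\begin{proof}
Suppose that $\partial_\rho w(x_0)=0$ for all directions $\omega$, for some $u\in K$ and $x_0\in\partial D_u$. By Runge approximation, the same holds for every incident field that solves the Helmholtz equation near $\overline{D_u}$.

Let $W$ be a compactly supported $C^2$ function equal to $\rho-u(\theta)$ near $\partial D_u$. Let $f_\varepsilon$ equal $-(\Delta+k^2)W$ at distance more than $\varepsilon$ from $D_u$, and zero elsewhere. The radiating Dirichlet solution $W_\varepsilon$ with source $f_\varepsilon$ is the total field of such an incident field, namely the volume potential of $f_\varepsilon$. So $\partial_\rho W_\varepsilon(x_0)=0$. But $W_\varepsilon\to W$ in $W^{2,4}$ near the boundary, hence in $C^1$, and $\partial_\rho W(x_0)=1$. This is a contradiction.

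Thus $\max_\omega|\partial_\rho w(u(\theta)e^{i\theta})|$ is positive and continuous on $K\times\T$. Compactness and uniform continuity in $\omega$ finish the proof.
\end{proof}

\subsection{Local Inversion}
Recovering the field outside an obstacle linearly from its far field is the idea of the point source method \cite{Pott}. We need a quantitative form.

\begin{lemma}\label{lem:cont}
There is $a$ such that, for $t\in[M^{-1},R]$ and $j\le J$, some affine complex polynomial $A$ with $\cx A\le Ch^{-a}$ satisfies
\[
|A(F(u))-w_j(te^{i\theta})|\le Ce^{-c/h}\qquad\text{whenever }u\in K,\ u(\theta)\le t-h .
\]
\end{lemma}

\begin{proof}
All the obstacles in question avoid the open set
\[
\Sigma=\{|x|>R\}\cup\{\rho e^{i\phi}:\ |\phi-\theta|<\pi,\ \rho>t-h+M|\phi-\theta|\}.
\]
Let $v$ be any bounded radiating Helmholtz solution in $\Sigma$. For $\rho>R$ we have $v=\sum_lc_lH^{(1)}_l(k\rho)e^{il\phi}$. The $c_l$ are the Fourier coefficients of its far field, up to factors of constant modulus. For $l\ne0$ and $R\le\rho\le4R$, we have $|H_l^{(1)}(k\rho)|\asymp(|l|-1)!\,(2/(k\rho))^{|l|}$.

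Suppose that $\|v\|_{L^\infty(\Sigma)}\le1$ and that $|c_l|\le e^{-L^2}$ for $|l|\le L$. Using $|c_lH_l^{(1)}(kR)|\le1$ for the other terms, we obtain $|v|\le C2^{-L}$ on $2R\le|x|\le4R$.

We propagate this bound with the three-circles inequality \cite{ARRV}: for concentric discs with $\delta\le1$,
\[
\sup_{B_{2\delta}}|v|\le C\big(\sup_{B_\delta}|v|\big)^\lambda\big(\sup_{B_{4\delta}}|v|\big)^{1-\lambda},
\]
where $C$ and $\lambda\in(0,1)$ depend only on $k$. For $t\le\rho\le3R$, the disc with center $\rho e^{i\theta}$ and radius $4\delta(\rho)$ lies in $\Sigma$, where $\delta(\rho)=c_0(\rho-t+h)$ and $c_0=c_0(M)$ is small. The steps $\rho\mapsto\max\{t,\rho-\delta(\rho)\}$ lead from $3R$ to $t$ in at most $C(M)\log(1/h)$ moves. Therefore $|v(te^{i\theta})|\le C2^{-Lh^\beta}$ for some $\beta$.

Take $L=\lceil h^{-\beta-1}\rceil$. By homogeneity, every bounded radiating solution in $\Sigma$ satisfies
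\[
|v(te^{i\theta})|\le Ce^{-c/h}\|v\|_{L^\infty(\Sigma)}+Ce^{L^2}\max_{|l|\le L}|c_l| .
\]
By the Hahn--Banach theorem, evaluation at $te^{i\theta}$ is a sum of two linear functionals, dominated by the respective terms on the right. The second is a linear combination of the $c_l$, $|l|\le L$, with coefficient sum at most $Ce^{L^2}$. Apply this to $w_j^{\rm sc}$ and add the known incident field. The lemma follows with $a=2\beta+2$.
\end{proof}

\begin{lemma}\label{lem:local}
For $t\in[M^{-1},M+\frac12]$ there is a real polynomial $S_t$ with $\cx S_t\le Ch^{-a-1}$ such that
\[
|S_t(F(u))-u(\theta)|\le Ch^r\qquad\text{whenever }u\in K,\ t-3h\le u(\theta)\le t-h .
\]
\end{lemma}

\begin{proof}
Write $\rho_*=u(\theta)$ and $f(\rho)=(w_j(\rho e^{i\theta}))_{j\le J}$, so that $f(\rho_*)=0$. Lemma \ref{lem:cont} approximates $f$ at the nodes $t+lh$, $0\le l<r$. Let $Q(\rho)$ be the polynomial of degree less than $r$ that interpolates these approximations. Its coefficients are affine in the data, with complexity at most $Ch^{-a}$.

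At the nodes, $Q$ differs by $O(h^r)$ from the Taylor polynomial of $f$ at $\rho_*$ of degree $r-1$. So the $l$th derivative of this difference is $O(h^{r-l})$ on $|\rho-t|\le6h$. With Lemma \ref{lem:nondeg}, this gives
\[
|Q(\rho_*)|\le Ch^r,\qquad c\le|Q'(t)|^2\le C_2,\qquad |Q''(\rho)|\le C\quad(|\rho-t|\le6h).
\]
Put $g=C_2^{-1}\sum_{0\le l\le C_3\log(1/h)}(1-|Q'(t)|^2/C_2)^l$, with $C_3$ so large that $g|Q'(t)|^2=1+O(h)$. Define
\[
\rho_0=t,\qquad \rho_{l+1}=\rho_l-g\operatorname{Re}\langle Q(\rho_l),Q'(t)\rangle_{\mathbb C^J}.
\]
If $|\rho_l-\rho_*|\le3h$, then $Q(\rho_l)=Q'(t)(\rho_l-\rho_*)+O(h|\rho_l-\rho_*|+h^r)$. Hence
\[
|\rho_{l+1}-\rho_*|\le Ch|\rho_l-\rho_*|+Ch^r ,
\]
and $S_t=\rho_r$ has the required accuracy. It is obtained from $g$ and the coefficients of $Q$ by a bounded number of sums and products. By \eqref{eq:calc}, its complexity is at most $Ch^{-a}\log(1/h)$.
\end{proof}

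\subsection{From Local to Global Inversion}

\begin{lemma}\label{lem:refine}
Let $b=a+5$. There is $h_*\in(0,1)$ such that the following holds for $h\le h_*$. If a real polynomial $p$ satisfies $\sup_K|p(F(u))-u(\theta)|\le h/4$, then there is a real polynomial $p^+$ with
\[
\cx p^+\le h^{-b}\cx p,\qquad \sup_{u\in K}|p^+(F(u))-u(\theta)|\le Ch^r\le h^2/4 .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil h^{-a-4}\rceil$ and $t_l=Rl/N+2h$. Put $S_t=0$ for $t\notin[M^{-1},M+\frac12]$, and define
\[
p^+=\sum_{l=0}^N\binom Nl\Big(\frac pR\Big)^l\Big(1-\frac pR\Big)^{N-l}S_{t_l}.
\]
On $F(K)$ we have $0\le p\le R$, so the weights are binomial probabilities.

If $|Rl/N-p(F(u))|\le h/2$, then $h\le t_l-u(\theta)\le3h$. By Lemma \ref{lem:local}, $S_{t_l}(F(u))$ is then within $Ch^r$ of $u(\theta)$. By Hoeffding's inequality, the other indices have total weight at most $2\exp(-h^{-a-2}/(2R^2))$. For them, \eqref{eq:calc} gives $|S_{t_l}(F(u))|\le\exp(Ch^{-a-1})$. Their contribution to the error is thus at most $h^r$ for small $h$.

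Finally, $\deg p^+\le N\deg p+Ch^{-a-1}$ and $|p^+|_1\le(1+2|p|_1)^N\exp(Ch^{-a-1})$. Hence $\cx p^+\le CN\cx p\le h^{-b}\cx p$ for small $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scatter}}
Since $F$ is continuous and injective, polynomials in its coordinates are dense in $C(K)$ by the Stone--Weierstrass theorem. Apply this at finitely many angles and use $|u'|\le M$. For every $\theta$ we obtain a polynomial of complexity at most $C$ that approximates $u(\theta)$ within $h_*^2/4$ on $K$.

Given $h\le h_*$, put $h_l=h^{2^{-l}}$, and let $N$ be the largest index with $h_N\le h_*$. Then $h_N>h_*^2$, so Lemma \ref{lem:refine} applies successively with $h_N,h_{N-1},\dots,h_0=h$. The final polynomial has error at most $Ch^r$ and complexity at most
\[
C\prod_{l=0}^Nh^{-b2^{-l}}\le Ch^{-2b}.
\]
The error at complexity $m$ is therefore at most $Cm^{-r/(2b)}$; for bounded $m$ the zero polynomial suffices. This proves \eqref{eq:inv} for $s\ge s_0:=10b+2$.

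For small $\varepsilon$, the unit discs centered at $(\varepsilon t,0)$, $|t|\le1$, have radial functions $u_t\in K$ with $u_t(0)=1+\varepsilon t$. This translation multiplies the $j$th far-field pattern in direction $\hat x$ by $\exp(ik\varepsilon t(\omega_j-\hat x)_1)$, which is entire in $t$. So $K$ contains an analytic arc, and Theorem \ref{thm:general} gives \eqref{eq:main}. \qed

\section{Polynomial Inversion in the Calder\'on Problem}\label{app:calderon}

All integral operators in this appendix act on $L^2(D)$. Let $G_\Omega$ be the Dirichlet Green function of $-\Delta$, and let $a_i$ be the harmonic extension of $Y_i$. For $q\in K$, the operator $I+G_\Omega q$ is invertible. Green's formula gives
\begin{equation}\label{eq:data}
\langle(\Lambda_q-\Lambda_0)Y_i,Y_j\rangle=\langle Ta_i,a_j\rangle,\qquad T=q(I+G_\Omega q)^{-1}.
\end{equation}
The norms $\|a_i\|_{L^2(D)}$ decay exponentially in the degree, so $F:K\to\ell^2$ is continuous. It is injective by the theorem of Sylvester and Uhlmann \cite{SU}. Hence polynomials in the data are dense in $C(K)$.

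Below, $\tau$ is large, and all estimates are uniform in $q\in K$ and in the unit vector $\mathbf e$.

\subsection{The Boundary Determinant}
Write $x=(x_1,z)$, where $x_1=\mathbf e\cdot x$ and $z\in\mathbf e^\perp$. Faddeev's fundamental solution \cite{Fad} is the real function
\[
G_\tau(x)=\frac1{4\pi|x|}-\frac1{8\pi^2}\int_{\eta\in\mathbf e^\perp,\,|\eta|<\tau}e^{|\eta|x_1+i\eta\cdot z}\,\frac{d\eta}{|\eta|}.
\]
The difference $G_\tau(x)-1/(4\pi|x|)$ is harmonic and equals $-\tau/(4\pi)$ at the origin.

\begin{lemma}\label{lem:faddeev}
Convolution with $e^{-\tau x_1}G_\tau(x)$ has norm at most $1/\tau$ on $L^2(D)$, and its Hilbert--Schmidt norm tends to zero as $\tau\to\infty$.
\end{lemma}

\begin{proof}
The Fourier transform of this kernel in $z$, at $|\eta|=\tau\lambda$, is $\tau^{-1}\psi(\tau x_1,\lambda)$, where
\[
\psi(t,\lambda)=e^{-t}\,\frac{e^{-\lambda|t|}-\mathbf 1_{\lambda<1}e^{\lambda t}}{2\lambda}.
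\]
We have $|\psi|\le1/2$. This is clear for $\lambda\ge1$. For $\lambda<1$, the function vanishes when $t\le0$, and $\sinh(\lambda t)/\lambda\le\sinh t$ when $t>0$. Plancherel's theorem on the slab $|x_1|\le1$ gives the first claim.

The squared Hilbert--Schmidt norm is at most $C\int_{-2}^2\int_0^\infty|\psi(\tau t,\lambda)|^2\lambda\,d\lambda\,dt$. The part $\lambda\le2$ tends to zero by dominated convergence. For $\lambda>2$ we have $|\psi(\tau t,\lambda)|^2\le\lambda^{-2}e^{-\tau\lambda|t|}$, so that part is $O(1/\tau)$.
\end{proof}

The kernel $G_\tau(x-x')-G_\Omega(x,x')$ is harmonic in each variable in $\Omega$. It is bounded by $e^{C\tau}$ for $|x|,|x'|\le(1+\varrho)/2$. Truncate its expansion in the products $a_i(x)a_j(x')$ at degree $C_4\tau$ in each variable. For large $C_4$, the error on $D\times D$ is at most $e^{-3\tau}$. The retained coefficients form a real $N\times N$ matrix $B$, with $N\le C\tau^2$ and $|B_{ij}|\le e^{C\tau}$.

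Let $A:\mathbb C^N\to L^2(D)$ send $\alpha$ to $\sum\alpha_ia_i$, and put
\[
G=G_\Omega+ABA^*,\qquad g=e^{-\tau x_1}Ge^{\tau x_1}.
\]
By Lemma \ref{lem:faddeev}, $\|g\|\le2/\tau$ and $\|g\|_{\rm HS}\to0$. By \eqref{eq:data}, the matrix $\mathbf y=A^*TA$ consists of the first $N^2$ coordinates of the data. We have
\begin{equation}\label{eq:factor}
I+Gq=(I+ABA^*T)(I+G_\Omega q),\qquad A^*q(I+Gq)^{-1}A=\mathbf y(I+B\mathbf y)^{-1}.
\end{equation}
The second identity follows from the first and from $(I+ABA^*T)A=A(I+B\mathbf y)$. Define the polynomial
\[
\Delta_{\tau,\mathbf e}=\det(I+B\mathbf y).
\]
It has $N^2$ variables, degree at most $N$, and coefficient sum at most $e^{C\tau^3}$. Hence $\cx\Delta_{\tau,\mathbf e}\le C\tau^4$.

\begin{lemma}\label{lem:recip}
There is $\tau_0$ such that, for $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$, some polynomial $P_\tau$ with $\cx P_\tau\le C\tau^4$ satisfies $|1-P_\tau\Delta_{\tau,\mathbf e}|\le1/4$ on $F(K)$ for every $\mathbf e$.
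\end{lemma}

\begin{proof}
We use the regularized determinant $\det_2$ \cite{Simon}. It is continuous in the Hilbert--Schmidt norm, invariant under similarity, and nonzero on invertible operators. For trace class $S$ it satisfies $\det_2(I+S)=\det(I+S)e^{-\operatorname{Tr}S}$. The first identity in \eqref{eq:factor} therefore gives
\[
\Delta_{\tau,\mathbf e}(F(q))=\frac{\det_2(I+gq)}{\det_2(I+G_\Omega q)}\,\exp\operatorname{Tr}(ABA^*q).
\]
The numerator tends to $1$. Let $H(x)$ be the diagonal value of the smooth kernel $1/(4\pi|x-x'|)-G_\Omega(x,x')$. Then the trace equals $\int q\,(H-\tau/(4\pi))\,dx+o(1)$. Consequently
\begin{equation}\label{eq:det}
\Delta_{\tau,\mathbf e}(F(q))=\Theta(q)\exp\Big(-\frac\tau{4\pi}\int q\Big)(1+o(1)),
\end{equation}
where $\Theta(q)=e^{\int qH}/\det_2(I+G_\Omega q)$ is real, continuous and nonzero on $K$.

Fix one direction and write $\Delta_\tau$ for its determinant. By \eqref{eq:det}, $\Theta\Delta_{2\tau}/\Delta_\tau^2\to1$ uniformly on $K$. Take $\tau_0$ large. By density, choose polynomials $W$ and $P_{\tau_0}$ with $|W/\Theta-1|\le1/100$ and $|1-P_{\tau_0}\Delta_{\tau_0}|\le1/10$ on $K$.

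Suppose that $|1-P_\tau\Delta_\tau|\le1/10$. Then $V=WP_\tau^2$ satisfies
\[
V\Delta_{2\tau}=\frac W\Theta\,(P_\tau\Delta_\tau)^2\,\frac{\Theta\Delta_{2\tau}}{\Delta_\tau^2}\in\Big[\frac34,\frac54\Big].
\]
One Newton step, $P_{2\tau}=V(2-V\Delta_{2\tau})$, gives $|1-P_{2\tau}\Delta_{2\tau}|=|1-V\Delta_{2\tau}|^2\le1/16$. So the induction continues. By \eqref{eq:calc}, $\cx P_{2\tau}\le4\cx P_\tau+C\tau^4$, whence $\cx P_\tau\le C\tau^4$. Finally, $\Delta_{\tau,\mathbf e}/\Delta_\tau\to1$ uniformly by \eqref{eq:det}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:calderon}}
\textbf{Step 1: the scattering transform.}
Let $\tau$ be as in Lemma \ref{lem:recip}, and let $\xi\in\mathbb Z^3$ with $|\xi|\le\tau^{1/6}$. Choose orthonormal $\mathbf e,\mathbf e'$ perpendicular to $\xi$, and put
\[
\zeta_\pm=\pm\Big(\tau\mathbf e+i\sqrt{\tau^2-|\xi|^2/4}\;\mathbf e'\Big)-\frac{i\xi}2 .
\]
The functions $e^{\zeta_\pm\cdot x}$ are harmonic. If $C_4$ was chosen large enough, they are within $e^{-3\tau}$ on $D$ of their truncated expansions $A\alpha_\pm$, where $|\alpha_\pm|\le e^{C\tau}$. The functions $\phi_\pm=e^{\mp\tau x_1}A\alpha_\pm$ satisfy $|\phi_\pm|\le2$ and $\phi_+\phi_-=e^{-i\xi\cdot x}+O(e^{-\tau})$ on $D$.

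By \eqref{eq:factor} and the Neumann series,
\[
t_\xi:=\alpha_-^{\mathsf T}\mathbf y(I+B\mathbf y)^{-1}\alpha_+
=\int_D\phi_-\,q(I+gq)^{-1}\phi_+
=\widehat q(\xi)+R_\xi(q)+O(\tau^{-26}),
\]
where
\[
\widehat q(\xi)=\int qe^{-i\xi\cdot x}dx,\qquad R_\xi(v)=\sum_{j=1}^{25}(-1)^j\int_D\phi_-\,v(gv)^j\phi_+ .
\]
By Cramer's rule, $t_\xi\Delta_{\tau,\mathbf e}$ is a polynomial of complexity at most $C\tau^4$. For a large constant $C_5$, the polynomial
\[
p_\xi=(t_\xi\Delta_{\tau,\mathbf e})\,P_\tau\sum_{0\le j\le C_5\log\tau}(1-P_\tau\Delta_{\tau,\mathbf e})^j
\]
therefore satisfies $\cx p_\xi\le C\tau^5$ and $|p_\xi-t_\xi|\le C\tau^{-26}$ on $F(K)$.

\textbf{Step 2: removing the nonlinear terms.}
We correct the Born approximation by iteration, in the spirit of \cite{Nov09}. Put $q_0=0$ and
\[
q_{l+1}(x)=(2\pi)^{-3}\sum_{|\xi|\le\tau^{1/6}}\big(p_\xi-R_\xi(q_l)\big)e^{i\xi\cdot x}.
\]
The sum has $O(\tau^{1/2})$ terms. Each $R_\xi$ has Lipschitz constant $C/\tau$ on the ball of radius $M+1$ in complex $L^\infty$. The omitted Fourier modes of $q$ contribute at most $C\tau^{-(s-2)/6}\le C\tau^{-25}$ in the supremum norm. By induction, the iterates stay in that ball and
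\[
\|q_{l+1}-q\|_\infty\le C\tau^{-1/2}\|q_l-q\|_\infty+C\tau^{-25}.
\]
Hence $\|q_{50}-q\|_\infty\le C\tau^{-25}$.

As a function of the Fourier coefficients of $q_l$, each $R_\xi(q_l)$ is a polynomial of degree at most $26$ with coefficient sum at most $\tau^C$. So for every $x$, the value $\operatorname{Re}q_{50}(x)$ is a polynomial in the data of complexity at most $C\tau^5$. Choosing $\tau\asymp m^{1/5}$ proves \eqref{eq:inv}.

\textbf{Step 3: an analytic arc.}
Let $q_*\ne0$ be smooth, supported in $D$, and sufficiently small. Then $tq_*\in K$ for $-1\le t\le1$. The Neumann series in \eqref{eq:data} shows that $F(tq_*)$ is bounded and holomorphic for $|t|<2$. Theorem \ref{thm:general} now gives \eqref{eq:main}. \qed

\end{document}
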